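\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[A power saving in the gap between $L^{1}$ and $L^{2}$ norms]
{A power saving in the gap between $L^{1}$ and $L^{2}$ norms of exponential sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that there is an absolute constant $c>0$ such that
\begin{align*}
\int_{0}^{1}\Big|\frac{1}{\sqrt{n}}\sum_{s\in S}e^{2\pi i s\theta}\Big|\,d\theta
\leq 1-\frac{c}{n^{19/20}}
\end{align*}
for every set $S$ of $n\geq 2$ integers. This improves Bourgain's 1993 bound $1-c\log n/n$ by a power of $n$. If every nonzero integer has at most $g$ representations as a difference of two elements of $S$, we obtain the bound $1-cg^{-19}$, which does not depend on $n$. In particular, Bourgain's question on a uniform gap between the $L^{1}$ and $L^{2}$ norms has an affirmative answer for Sidon sets. Both estimates are false in finite cyclic groups.
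\end{abstract}

\maketitle

\thispagestyle{empty}

\section{Introduction}

\subsection{Separating the norms of an exponential sum}

Let $S\subset\Z$ be a finite set with $n=|S|\geq 2$. Write $e(x)=e^{2\pi i x}$, let $\theta$ be uniformly distributed on $\mathbb{R}/\Z$, and put
\[
X_{S}=\frac{1}{\sqrt{n}}\sum_{s\in S}e(s\theta).
\]
Then $\|X_{S}\|_{1}\leq\|X_{S}\|_{2}=1$. In connection with the spectra of rank one transformations, Bourgain \cite{Bo} asked whether
\begin{align}\label{question}
\|X_{S}\|_{1}\leq 1-\varepsilon
\end{align}
with an absolute $\varepsilon>0$. Using the work of McGehee, Pigno and Smith \cite{MPS} on Littlewood's conjecture, he proved that
\begin{align}\label{bourgain}
\|X_{S}\|_{1}\leq 1-c\,\frac{\log n}{n}.
\end{align}
In the other direction, Aistleitner \cite{Ai} showed that $\|X_{S}\|_{1}$ can tend to $\sqrt{\pi}/2=0.886\ldots$ as $n\to\infty$, and Sanders \cite{Sa} recently raised this value to $0.953\ldots$. We know of no earlier improvement of (\ref{bourgain}) that applies to all sets.

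Our starting point is the inequality of Ivanisvili and Stone \cite{IS}, which for every $q>4$ gives
\begin{align}\label{is}
\|X_{S}\|_{1}\leq 1-C(q)\,
\frac{\big(\|X_{S}\|_{4}^{4}-1\big)^{\frac{q-2}{q-4}}}{\big(\|X_{S}\|_{q}^{q}-1\big)^{\frac{2}{q-4}}}.
\end{align}
Since $\|X_{S}\|_{4}^{4}\geq 2-1/n$, this proves (\ref{question}) for any family of sets with a bounded moment of some order $q>4$. When $S$ consists of the first $n$ squares, they used (\ref{is}) to replace $\log n$ in (\ref{bourgain}) by any fixed power of $\log n$. We gain a power of $n$, with no assumption on the set.

\begin{theorem}\label{power}
There is an absolute constant $c>0$ such that every set $S$ of $n\geq 2$ integers satisfies
\[
\|X_{S}\|_{1}\leq 1-c\,n^{-19/20}.
\]
\end{theorem}

Theorem~\ref{power} follows from an inequality in which the higher moment in (\ref{is}) is replaced by information about the difference multiplicities
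\[
r(d)=\#\{(s,s')\in S\times S:\ s-s'=d\}.
\]
We write $x_{+}=\max\{x,0\}$ and $x_{-}=\max\{-x,0\}$.

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that, for every set $S$ of $n\geq 2$ integers and every real $g\geq 1$,
\[
\|X_{S}\|_{1}\leq 1-c\,g^{-19}+\frac{1}{n^{2}}\sum_{d\neq 0}\big(r(d)-g\big)_{+}^{2}.
\]
\end{theorem}

\begin{rem}\label{singer}
Both theorems fail in finite cyclic groups. A perfect difference set of Singer \cite{Si} has $r(d)=1$ for all $d\neq0$, and $|X_{S}|=\sqrt{1-1/n}$ at every nontrivial character. Its gap is therefore of order $1/n$; see \cite[Section~2]{Sa}. Hence neither theorem can be proved by an argument that, like the proof of (\ref{is}), works in every abelian group. We use the ordering of $\Z$ and the subharmonicity of the logarithm of the modulus of a polynomial.
\end{rem}

\begin{rem}
Both theorems hold for $S\subset\Z^{D}$, with $\theta$ uniform on $(\mathbb{R}/\Z)^{D}$ and the same constants. Indeed, for large integers $L$ the map $s\mapsto s_{1}+Ls_{2}+\cdots+L^{D-1}s_{D}$ preserves the size and the difference multiplicities of $S$, and by Weyl's criterion the corresponding $L^{1}$ norms converge to $\|X_{S}\|_{1}$.
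\end{rem}

\begin{rem}
The exponents $19$ and $19/20$ have not been optimized. We do not decide (\ref{question}) for arbitrary sets.
\end{rem}

\subsection{An application to Sidon sets}

A set of integers is called a \emph{Sidon set} if $r(d)\leq 1$ for all $d\neq 0$. These sets minimize $\|X_{S}\|_{4}$ for a given $n$. Remark~\ref{singer} makes them natural candidates for a counterexample to (\ref{question}), and the examples in \cite{Sa} are of this kind. The inequality (\ref{is}) does not exclude them: a Sidon set of size $n$ in an interval of length $O(n^{2})$ has $\|X_{S}\|_{q}^{q}\geq c(q)n^{q/2-2}$, because of the peak at $\theta=0$.

Sanders \cite[Section~5]{Sa} proved that a counterexample cannot be obtained by lifting to $\{1,\ldots,N\}$ subsets of $\Z/N\Z$ that are close to perfect difference sets. The following special case of Theorem~\ref{main} rules out all Sidon sets, whatever their density or origin.

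\begin{corollary}\label{bounded}
If $S\subset\Z$ is finite, $|S|\geq 2$, and $r(d)\leq g$ for all $d\neq 0$, then
\[
\|X_{S}\|_{1}\leq 1-c\,g^{-19}.
\]
\end{corollary}

For $g=1$ we give a separate short argument, which allows arbitrary complex coefficients and determines the gap up to a constant factor. It shows that for Sidon spectra the higher moment in (\ref{is}) is not needed.

\begin{theorem}\label{sidon}
There is an absolute constant $c>0$ with the following property. If $S\subset\Z$ is a finite Sidon set and $f=\sum_{s\in S}a_{s}e(s\theta)$ has $\|f\|_{2}=1$, then
\[
c\,\big(\|f\|_{4}^{4}-1\big)\leq 1-\|f\|_{1}\leq\tfrac12\big(\|f\|_{4}^{4}-1\big).
\]
\end{theorem}

Here $\|f\|_{4}^{4}-1=1-\sum_{s}|a_{s}|^{4}$. Thus such an $f$ has nearly constant modulus only when it is close to a single exponential, in the spirit of the Friedgut--Kalai--Naor theorem \cite{FKN} for Rademacher sums.

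\subsection{An application to squares and other polynomial values}

For the full set of the first $n$ squares, which is the example studied in \cite{IS}, a uniform gap can be deduced from the limit theorem for theta sums \cite{JvH,Ma}, since the limit law of $|X_{S}|$ is not a point mass. That argument does not apply to general subsets of the squares. For these, Corollary~\ref{bounded} gives the following.

\begin{corollary}\label{squares}
Let $\Phi\in\Z[x]$ have degree at least $2$. There is a constant $C(\Phi)$ such that, for all $L\geq 3$ and all $S\subset\{\Phi(1),\ldots,\Phi(L)\}$ with $|S|\geq2$,
\[
\|X_{S}\|_{1}\leq 1-L^{-C(\Phi)/\log\log L}.
\]
\end{corollary}

\section{Proofs}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\E$ for integration in $\theta$ and $\widehat{\varphi}(d)=\E\,\varphi(\theta)e(-d\theta)$. For $y>0$, let $P_{y}$ be the Poisson operator, given by $\widehat{P_{y}\varphi}(d)=e^{-y|d|}\widehat{\varphi}(d)$. It is convolution with an even probability density.

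\subsection{Proof of Theorem~\ref{main}}

Here is the plan. Assuming that $|X_{S}|$ is very close to $1$, we delete a few extreme elements of $S$, so that the remaining ones span an interval $[0,N]$. The deleted elements serve as a test function, which shows that many of the remaining elements lie near each endpoint. Next we show that the presence of many elements near $0$ forces the mean of the remaining elements to be small. The same argument applies at the endpoint $N$, and the two conclusions are incompatible.

\subsubsection*{Setting}
Put $X=X_{S}$ and $E(g)=n^{-2}\sum_{d\neq0}(r(d)-g)_{+}^{2}$. Since $E$ is nonincreasing, it suffices to show that
\begin{align}\label{contra}
1-\|X\|_{1}+E(g)\leq\tfrac12\,g^{-19}
\end{align}
is impossible when $g$ exceeds an absolute constant. From now on we assume (\ref{contra}) and take $g$ large. Let
\[
\eta=g^{-9.5},\qquad h=|X|-1,\qquad F=|X|^{2}-1=2h+h^{2}.
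\]
We have $\|h\|_{2}^{2}=2(1-\|X\|_{1})$, $\widehat F(0)=0$, and $\widehat F(d)=r(d)/n$ for $d\neq0$. Hence there is a nonnegative sequence $\kappa$ such that
\begin{align}\label{hyp}
\|h\|_{2}\leq\eta,\qquad 0\leq\widehat F(d)\leq\frac{g}{n}+\kappa(d),\qquad\|\kappa\|_{\ell^{2}}\leq\eta.
\end{align}
Since $r(d)^{2}\geq r(d)$, we have $\|F\|_{2}^{2}\geq 1-1/n\geq1/2$, as in \cite{Bo}. Together with $|F|\leq2\sqrt n\,|h|$ this gives
\begin{align}\label{nlarge}
n\geq g^{19}/8.
\end{align}

For a weight $w:S\to[0,1]$ define
\[
Y_{w}=\frac1{\sqrt n}\sum_{s\in S}w(s)e(s\theta),\qquad\mu(w)=\frac1n\sum_{s\in S}w(s),
\]
so that $\|Y_{w}\|_{2}^{2}=\mu(w^{2})$. For $B\subset S$ we abbreviate $Y_{\one_{B}}$ to $Y_{B}$. The second estimate in the next lemma says that a small piece of $X$ has little of its $L^{2}$ mass on the peaks of $X$.

\begin{lem}\label{fourth}
For every $w:S\to[0,1]$ and every $x\in\mathbb{R}$ we have
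\begin{align}
\big\||Y_{w}|^{2}\big\|_{2}&\leq2\sqrt g\,\mu(w^{2})+\eta,\label{L4}\\
\|Y_{w}\,h(\cdot+x)\|_{2}&\leq\sqrt g\,\mu(w)+2\eta.\label{peak}
\end{align}
\end{lem}

\begin{proof}
Let $D_{w}=|Y_{w}|^{2}-\mu(w^{2})$. Then $\widehat{D_{w}}(0)=0$ and
\[
\widehat{D_{w}}(d)=\frac1n\sum_{s-s'=d}w(s)w(s')\qquad(d\neq0).
\]
In particular $0\leq\widehat{D_{w}}\leq\widehat F$ and $\sum_{d}\widehat{D_{w}}(d)\leq n\mu(w)^{2}$. Put $I(w)=\sum_{d}\widehat F(d)\widehat{D_{w}}(d)$. Then $\|D_{w}\|_{2}^{2}\leq I(w)$, so (\ref{hyp}) gives $I(w)\leq g\mu(w)^{2}+\eta\sqrt{I(w)}$. Therefore
\begin{align}\label{Iw}
\sqrt{I(w)}\leq\sqrt g\,\mu(w)+\eta.
\end{align}
By the Cauchy--Schwarz inequality, $\widehat{D_{w}}(d)^{2}\leq\widehat F(d)\widehat{D_{w^{2}}}(d)$. Thus $\|D_{w}\|_{2}^{2}\leq I(w^{2})$, and (\ref{L4}) follows from (\ref{Iw}) applied to $w^{2}$.

Since $\widehat F$ and $\widehat{D_{w}}$ are nonnegative, $\E\,D_{w}F(\cdot+x)\leq I(w)$. Using $h^{2}=F-2h$ we get
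\begin{align*}
\E\,|Y_{w}|^{2}h(\cdot+x)^{2}
&=\mu(w^{2})\|h\|_{2}^{2}+\E\,D_{w}F(\cdot+x)-2\,\E\,D_{w}h(\cdot+x)\\
&\leq\eta^{2}+I(w)+2\eta\sqrt{I(w)}=\big(\sqrt{I(w)}+\eta\big)^{2}.
\end{align*}
Now (\ref{peak}) follows from (\ref{Iw}).
\end{proof}

\subsubsection*{The two ends of the set}
Let $m=\lceil ng^{-10}\rceil$ and $\beta=m/n$. By (\ref{nlarge}),
\begin{align}\label{beta}
g^{-10}\leq\beta\leq2g^{-10},\qquad\eta\leq\sqrt g\,\beta.
\end{align}
Let $A$ consist of the $m$ smallest elements of $S$, let $B$ consist of the $m$ largest, and put $S'=S\setminus(A\cup B)$. Translating $S$ changes neither $|X|$ nor $r$, so we may assume that $\min S'=0$. Let $N=\max S'\geq1$. For $y>0$ define
\[
a(y)=\frac1n\sum_{s\in S'}e^{-ys},\qquad b(y)=\frac1n\sum_{s\in S'}e^{-y(N-s)},\qquad M(y)=\max\{a(y),b(y)\}.
\]
The reflection $s\mapsto N-s$ also preserves $|X|$ and $r$, and it interchanges $a$ and $b$.

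\begin{lem}\label{doubling}
For every $y>0$ we have
\[
M(y)\leq Cg\sqrt{a(2y)b(2y)}+Cg^{-4}.
\]
\end{lem}

\begin{proof}
By reflection it is enough to estimate $a(y)$. We have $\widehat F\geq0$, and $\widehat F(j-s)\geq1/n$ for $j\in B$ and $s\in S'$. Hence
\begin{align}\label{lower}
\E\big[F\cdot P_{y}X\cdot\overline{Y_{B}}\big]
=\frac1n\sum_{j\in B}\sum_{s\in S}e^{-y|s|}\widehat F(j-s)\geq\beta\,a(y).
\end{align}
Write $X=u+v$, where $u=X/|X|$ (with $u=1$ at the zeros of $X$). Then $|v|=|h|$. By (\ref{peak}) and (\ref{beta}),
\begin{align}\label{peakB}
\|Y_{w}\,h(\cdot+x)\|_{2}\leq3\sqrt g\,\beta\qquad\text{for all $x$, whenever }0\leq w\leq\one_{B}.
\end{align}
Since $|P_{y}u|\leq1$, the contribution of $u$ to the left side of (\ref{lower}) has modulus at most
\begin{align}\label{upart}
\E\,(2|h|+h^{2})|Y_{B}|\leq2\eta\sqrt\beta+3\eta\sqrt g\,\beta\leq C\beta g^{-4}.
\end{align}

The contribution of $v$ equals $\sum_{d}\widehat F(d)\overline{\widehat G(d)}$, where $G=Y_{B}\overline{P_{y}v}$. We have
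\[
\widehat G(d)=\frac1{\sqrt n}\sum_{j\in B}e^{-y|j-d|}\,\overline{\widehat v(j-d)}.
\]
Put $\psi(d)=\min\{1,e^{-y(N-d)}\}$ and $w(j)=e^{-y(j-N)}\one_{B}(j)$. All elements of $B$ exceed $N$. Therefore $0\leq w\leq\one_{B}$, and
\[
\widehat G(d)=\psi(d)\,\widehat{Y_{w}\overline v}(d)\qquad\text{for }d\leq N.
\]
For $d>N$ we have $\psi(d)=1$. Also, $\|G\|_{2}\leq3\sqrt g\,\beta$ by (\ref{peakB}) and Minkowski's inequality. It follows that
\[
\sum_{d}\frac{|\widehat G(d)|^{2}}{\psi(d)^{2}}\leq\|Y_{w}h\|_{2}^{2}+\|G\|_{2}^{2}\leq18g\beta^{2}.
\]
Combining this with (\ref{lower}) and (\ref{upart}) we obtain
\begin{align}\label{aT}
a(y)\leq\sqrt{18g}\;T+Cg^{-4},\qquad\text{where}\quad T^{2}=\sum_{d}\psi(d)^{2}\widehat F(d)^{2}.
\end{align}

If $s,s'\in S'$, then $\psi(s-s')=e^{-y(N-s)}e^{-ys'}$. There are at most $4\beta n^{2}$ other pairs in $S\times S$. Hence, by (\ref{hyp}),
\[
T^{2}\leq\frac g{n^{2}}\sum_{s,s'\in S}\psi(s-s')^{2}+\eta T\leq g\big(a(2y)b(2y)+4\beta\big)+\eta T.
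\]
Thus $T\leq\sqrt{g\,a(2y)b(2y)}+Cg^{-4.5}$, and the lemma follows from (\ref{aT}).
\end{proof}

Define $t>0$ by
\begin{align}\label{deft}
e^{tN}=g^{4.4}.
\end{align}

\begin{lem}\label{choice}
There exists $y\geq2t$ such that
\begin{align}\label{y}
M(y)\leq Cg^{-3.2},\qquad a(2y)b(2y)\geq cg^{-8.4},\qquad\min\{a(2y),b(2y)\}\geq cg^{-5.2}.
\end{align}
\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality, $a(t)b(t)\geq(1-2\beta)^{2}e^{-tN}$, so $M(t)\geq\frac12g^{-2.2}$. Lemma~\ref{doubling} then gives $M(2t)\geq c_{1}g^{-3.2}$ with an absolute $c_{1}>0$. The function $M$ is continuous, and its limit at infinity is $1/n\leq8g^{-19}$. So there is $y\geq2t$ with $M(y)=c_{1}g^{-3.2}$. A second application of Lemma~\ref{doubling} gives $\sqrt{a(2y)b(2y)}\geq cg^{-4.2}$. The last inequality in (\ref{y}) follows because $a(2y)$ and $b(2y)$ are both at most $M(y)$.
\end{proof}

\subsubsection*{The mean of the frequencies}
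We fix $y$ as in Lemma~\ref{choice}.

\begin{lem}\label{mean}
We have
\[
\frac1n\sum_{s\in S'}\frac sN\leq\frac{1.03}{2tN}\,\log\frac1{a(2y)}+Cg^{-0.1}.
\]
\end{lem}

\begin{proof}
Consider the polynomial $p(z)=n^{-1/2}\sum_{s\in S'}z^{s}$ and its restrictions to circles,
\[
f_{x}(\theta)=p\big(e^{-x}e(\theta)\big)=\frac1{\sqrt n}\sum_{s\in S'}e^{-xs}e(s\theta),\qquad x\in\mathbb{R}.
\]
Put $h_{0}=|f_{0}|-1$ and $R=|f_{0}|^{2}-1=2h_{0}+h_{0}^{2}$. Since $|h_{0}|\leq|h|+|Y_{A\cup B}|$,
\begin{align}\label{h0}
\|h_{0}\|_{2}\leq\eta+\sqrt{2\beta}\leq Cg^{-5}.
\end{align}
We will integrate against the probability density
\[
\rho=\frac{|f_{y}|^{2}}{a(2y)},
\]
whose Fourier coefficients are nonnegative. The proof has four steps.

\smallskip
\emph{Step 1: two estimates for $\rho$.} We have $f_{y}=Y_{w}$ for $w(s)=e^{-ys}\one_{S'}(s)$, and $\mu(w)=a(y)$, $\mu(w^{2})=a(2y)$. By (\ref{L4}) and (\ref{y}),
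\begin{align}\label{rho2}
\|\rho\|_{2}\leq2\sqrt g+\frac{\eta}{a(2y)}\leq C\sqrt g.
\end{align}
Next, $|R|\leq2|h_{0}|+2h^{2}+2|Y_{A\cup B}|^{2}$. Lemma~\ref{fourth}, together with (\ref{y}), (\ref{h0}) and (\ref{rho2}), shows that for every $x$
\begin{align}
\E\,\rho\,|R(\cdot+x)|
&\leq2\|\rho\|_{2}\|h_{0}\|_{2}+\frac{2(\sqrt g\,a(y)+2\eta)^{2}}{a(2y)}+2\|\rho\|_{2}\big(4\sqrt g\,\beta+\eta\big)\nonumber\\
&\leq C\big(g^{-4.5}+g^{1-6.4+5.2}+g^{-9}\big)\leq Cg^{-0.2}.\label{rhoR}
\end{align}

\smallskip
\emph{Step 2: reflection in the unit circle.} For $x\geq0$ let $V_{x}=\log^{+}|f_{-x}|$. The spectrum of $R$ lies in $[-N,N]$, so
\[
f_{t}\,\overline{f_{-t}}-1=\sum_{|d|\leq N}e^{-td}\widehat R(d)e(d\theta)=e^{tN}e(-N\theta)\,P_{t}\big[e(N\cdot)R\big].
\]
Let $\omega=(P_{t}(h_{0}^{2}))^{1/2}$. Then $P_{t}|h_{0}|\leq\omega$ and $\|\omega\|_{2}=\|h_{0}\|_{2}$. Consequently
\[
|f_{t}||f_{-t}|\leq1+e^{tN}(2\omega+\omega^{2})\leq(1+e^{tN}\omega)^{2},\qquad|f_{t}|=|P_{t}f_{0}|\leq1+\omega.
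\]
These two inequalities give
\[
\log|f_{t}|+V_{t}=\max\big\{\log|f_{t}|,\ \log|f_{t}f_{-t}|\big\}\leq2e^{tN}\omega.
\]
Since $\log|p|$ is subharmonic, $\log|f_{y}|\leq P_{y-t}\log|f_{t}|$. Therefore
\[
P_{y-t}V_{t}\leq-\log|f_{y}|+2e^{tN}P_{y-t}\,\omega.
\]
Now $-\log|f_{y}|=\frac12\log\frac1{a(2y)}-\frac12\log\rho$, and $\E\,\rho\log\rho\geq0$ by Jensen's inequality. By (\ref{deft}), (\ref{h0}) and (\ref{rho2}) we have $e^{tN}\|\rho\|_{2}\|\omega\|_{2}\leq Cg^{4.4+0.5-5}$. Hence
\begin{align}\label{outer}
\E\,\rho\,P_{y-t}V_{t}\leq\frac12\log\frac1{a(2y)}+Cg^{-0.1}.
\end{align}

\smallskip
\emph{Step 3: passing to a circle close to the unit circle.} Let
\[
k=\lceil100\,tN\rceil,\qquad\tau=t/k,\qquad\lambda=\tau N\in\big[\tfrac1{200},\tfrac1{100}\big].
\]
The function $\log^{+}|p|$ is continuous and subharmonic. On the annulus $1\leq|z|\leq e^{t}$ it is thus bounded by the harmonic extension of its boundary values. On the circle $|z|=e^{\tau}$ this reads
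\begin{align}\label{annulus}
V_{\tau}\leq K_{1}V_{t}+K_{0}V_{0},
\end{align}
where $K_{1}$ and $K_{0}$ multiply the $d$-th Fourier coefficient by
\[
\frac{\sinh(\tau d)}{\sinh(td)}\qquad\text{and}\qquad\frac{\sinh((t-\tau)d)}{\sinh(td)},
\]
respectively. At $d=0$ these multipliers are $1/k$ and $1-1/k$. Define
\[
U=\frac1k\sum_{j=0}^{k-1}P_{y-(2j+1)\tau}.
\]
All the subscripts are positive because $y\geq2t$, so $U$ is convolution with an even probability density. For $\xi>0$,
\[
\sum_{j=0}^{k-1}e^{(2j+1)\tau\xi}=e^{t\xi}\,\frac{\sinh(t\xi)}{\sinh(\tau\xi)},
\]
which shows that $K_{1}U=k^{-1}P_{y-t}$.

The function $\widetilde\rho=U\rho$ is again a probability density with nonnegative Fourier coefficients, and $\|\widetilde\rho\|_{2}\leq\|\rho\|_{2}$. We integrate (\ref{annulus}) against $\widetilde\rho$. Since $K_{0}$ is a contraction on $L^{2}$ and $0\leq V_{0}\leq|h_{0}|$, the estimates (\ref{h0}), (\ref{rho2}) and (\ref{outer}) give
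\begin{align}\label{near}
\E\,\widetilde\rho\,V_{\tau}\leq\frac1k\,\E\,\rho\,P_{y-t}V_{t}+\|\rho\|_{2}\|h_{0}\|_{2}
\leq\frac1{2k}\log\frac1{a(2y)}+Cg^{-0.1}.
\end{align}

\smallskip
\emph{Step 4: positivity of the coefficients.} Since $S'\subset[0,N]$, we have $f_{-\tau}=e^{\lambda}e(N\theta)P_{\tau}[e(-N\cdot)f_{0}]$. Hence
\begin{align}\label{growth}
|f_{-\tau}|^{2}\leq e^{2\lambda}P_{\tau}\big(|f_{0}|^{2}\big)\leq e^{2\lambda}+e^{2\lambda}P_{\tau}|R|.
\end{align}
We claim that, pointwise,
\begin{align}\label{pointwise}
|f_{-\tau}|^{2}\leq1+2e^{2\lambda}V_{\tau}+e^{2\lambda}P_{\tau}|R|.
\end{align}
Where $V_{\tau}\leq\lambda$, this holds because $|f_{-\tau}|^{2}\leq e^{2V_{\tau}}\leq1+2e^{2\lambda}V_{\tau}$. Where $V_{\tau}>\lambda$, it follows from (\ref{growth}) and $e^{2\lambda}\leq1+2\lambda e^{2\lambda}$.

By (\ref{rhoR}) we have $\E\,\widetilde\rho\,P_{\tau}|R|=\E\,\rho\,UP_{\tau}|R|\leq Cg^{-0.2}$. So (\ref{near}) and (\ref{pointwise}) yield
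\[
\E\,\widetilde\rho\,|f_{-\tau}|^{2}\leq1+\frac{e^{2\lambda}}k\log\frac1{a(2y)}+Cg^{-0.1}.
\]
On the other hand, both $\widetilde\rho$ and $|f_{-\tau}|^{2}$ have nonnegative Fourier coefficients. Keeping only the zero frequency in Parseval's identity, we find
\[
\E\,\widetilde\rho\,|f_{-\tau}|^{2}\geq\E\,|f_{-\tau}|^{2}=\frac1n\sum_{s\in S'}e^{2\tau s}\geq1-2\beta+\frac{2\lambda}n\sum_{s\in S'}\frac sN.
\]
We compare the last two displays and divide by $2\lambda$. The lemma follows, since $k\lambda=tN$, $\lambda\geq1/200$ and $e^{2\lambda}<1.03$.
\end{proof}

\subsubsection*{Conclusion}
The conditions (\ref{y}) are symmetric in $a$ and $b$. Therefore Lemma~\ref{mean} also applies to the reflected set $N-S$, with the same $t$ and $y$, and gives
\[
\frac1n\sum_{s\in S'}\frac{N-s}N\leq\frac{1.03}{2tN}\,\log\frac1{b(2y)}+Cg^{-0.1}.
\]
Adding the two inequalities and using (\ref{deft}) and (\ref{y}), we arrive at
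\[
1-2\beta\leq\frac{1.03\,(8.4\log g+C)}{8.8\log g}+Cg^{-0.1}.
\]
As $g\to\infty$, the left side tends to $1$, while the right side tends to $1.03\cdot8.4/8.8<0.99$. Thus (\ref{contra}) fails once $g$ exceeds an absolute constant, and Theorem~\ref{main} is proved. \qed

\subsection{Proof of Theorem~\ref{power}}

Let $\varepsilon=1-\|X_{S}\|_{1}$. We may assume that $\varepsilon\leq n^{-19/20}$. With $h=|X_{S}|-1$ we have $\|h\|_{2}^{2}=2\varepsilon$ and $|X_{S}|^{2}-1=2h+h^{2}$. Taking Fourier coefficients gives
\[
\frac{r(d)}n\leq2|\widehat h(d)|+2\varepsilon\qquad(d\neq0).
\]
Choose $g=2n^{1/20}$, so that $g\geq2\varepsilon n$. Then $(r(d)-g)_{+}\leq2n|\widehat h(d)|$ for $d\neq0$, and
\[
\frac1{n^{2}}\sum_{d\neq0}\big(r(d)-g\big)_{+}^{2}\leq4\|h\|_{2}^{2}=8\varepsilon.
\]
Theorem~\ref{main} now gives $9\varepsilon\geq cg^{-19}=2^{-19}c\,n^{-19/20}$. \qed

\subsection{Proof of Theorem~\ref{sidon}}

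We start from the classical computation of fourth moments on a Sidon set (cf.\ \cite{Ru}). If $\varphi$ and $\chi$ have spectrum in $S$, then
\begin{align}\label{wick}
\E\,|\varphi|^{2}|\chi|^{2}=\|\varphi\|_{2}^{2}\|\chi\|_{2}^{2}+|\E\,\varphi\overline\chi|^{2}-\sum_{s\in S}|\widehat\varphi(s)|^{2}|\widehat\chi(s)|^{2}.
\end{align}
In particular $\|\varphi\|_{4}^{4}\leq2\|\varphi\|_{2}^{4}$. In this subsection we put
\[
h=|f|-1,\qquad F=|f|^{2}-1,\qquad\eta=\|h\|_{2},\qquad\delta=\|F\|_{2}^{2}.
\]
Then $\eta^{2}=2(1-\|f\|_{1})$ and $\delta=\|f\|_{4}^{4}-1=1-\sum_{s}|a_{s}|^{4}$. The upper bound in the theorem follows from $|h|\leq|F|$. For the lower bound, note that $|F|\leq5|h|$ where $|f|\leq4$. Hence
\begin{align}\label{split}
\delta\leq25\eta^{2}+\Gamma,\qquad\text{where}\quad\Gamma=\E\,|f|^{4}\one_{\{|f|>4\}}.
\end{align}

Suppose first that $\delta\leq1/14$. Since $\max_{s}|a_{s}|^{2}\geq\sum_{s}|a_{s}|^{4}=1-\delta$, deleting the largest term of $f$ leaves a polynomial $\varphi$ with $\|\varphi\|_{2}^{2}\leq\delta$. Where $|f|>4$ we have $|\varphi|\geq\frac34|f|$. So $\Gamma\leq2(4/3)^{4}\delta^{2}\leq7\delta^{2}\leq\delta/2$, and (\ref{split}) gives $\eta^{2}\geq\delta/50$.

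Now let $\delta>1/14$. The continuous function $x\mapsto\big|\sum_{s}|a_{s}|^{2}e(sx)\big|^{2}$ equals $1$ at $x=0$ and has mean $1-\delta<13/14$. So we can choose $x$ such that $\gamma=\sum_{s}|a_{s}|^{2}e(sx)$ satisfies $|\gamma|^{2}=13/14$. Put
\[
f^{*}=f(\cdot+x),\qquad F^{*}=F(\cdot+x),\qquad\varphi=f^{*}-\gamma f,\qquad\varphi^{*}=f-\overline\gamma f^{*}.
\]
Then $\varphi\perp f$, $\varphi^{*}\perp f^{*}$, and $\|\varphi\|_{2}^{2}=\|\varphi^{*}\|_{2}^{2}=1/14$. By (\ref{wick}) we have $\E\,F|\varphi|^{2}\leq0$. Since $F_{-}\leq2|h|$, it follows that
\[
\E\,F_{+}|\varphi|^{2}\leq\E\,F_{-}|\varphi|^{2}\leq2\eta\|\varphi\|_{4}^{2}\leq\eta/4.
\]
In the same way $\E\,F^{*}_{+}|\varphi^{*}|^{2}\leq\eta/4$.

Consider a point where $|f|>4$, and note that $0.9\leq|\gamma|\leq1-\frac1{28}$. If $|f^{*}|\leq|f|/2$ or $|f^{*}|\geq|f|$, then $|\varphi|\geq|f|/28$ and $F_{+}\geq|f|^{2}/8$. Otherwise $|\varphi^{*}|\geq|f|/28$ and $F^{*}_{+}\geq|f|^{2}/4-1\geq|f|^{2}/8$. In either case
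\[
|f|^{4}\leq8\cdot28^{2}\big(F_{+}|\varphi|^{2}+F^{*}_{+}|\varphi^{*}|^{2}\big).
\]
Therefore $\Gamma\leq C\eta$, and (\ref{split}) gives $1/14<25\eta^{2}+C\eta$. Since $\delta\leq1$, we conclude that $\eta^{2}\geq c\geq c\delta$. \qed

\subsection{Proof of Corollary~\ref{squares}}

Let $d\neq0$, and suppose that $\Phi(i)-\Phi(j)=d$ with $1\leq i,j\leq L$. Then $\ell=i-j$ divides $d$. For fixed $\ell\neq0$, the polynomial $\Phi(j+\ell)-\Phi(j)-d$ in $j$ has degree $\deg\Phi-1\geq1$. Hence $r(d)$ is at most $2\deg\Phi$ times the number of positive divisors of $d$. Since $|d|\leq C_{1}(\Phi)L^{\deg\Phi}$, the divisor bound gives $r(d)\leq L^{C_{2}(\Phi)/\log\log L}$. It remains to apply Corollary~\ref{bounded} and to absorb the constant $c$ into $C(\Phi)$. \qed

\end{document}
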